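# Continuous Selections of ε-Subgradients in Normed Spaces

Claude

*Autonomous unpublished manuscript*

Fix $\varepsilon>0$ and give the proper, lower semicontinuous, convex functions $f$ on a normed space the Attouch-Wets topology. We show that a pair $(x,x^*)$ with $x^*\in\partial_\varepsilon f(x)$ can be chosen continuously in $f$ if and only if the space is complete. If only real-valued $f$ are allowed, such a choice exists if and only if the space is barrelled.

*Keywords:* convex function, ε-subdifferential, continuous selection, Attouch-Wets topology, Hausdorff distance, barrelled space.

*2020 Mathematics Subject Classification:* 46N10, 49J53, 52A41, 54B20, 54C65.

## 1. Introduction

On an incomplete normed space, ε-subgradients are the usual substitute for subgradients. A. Verona and M. E. Verona [12] showed that this substitute behaves well when the function varies. In every normed space, the graph of $\partial_\varepsilon f$ depends continuously on $f$ in the Attouch-Wets sense, and the set of triples $(x,f(x),x^*)$ with $x^*\in\partial_\varepsilon f(x)$ is a lower semicontinuous multifunction of $f$. This suggests a question which does not seem to have been asked: *can one point of these sets be chosen continuously in $f$?*

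We prove that here ε-subgradients do not remove the need for completeness: whatever the value of $\varepsilon$, a continuous choice on all proper, lower semicontinuous, convex functions exists exactly in Banach spaces. The main step is a converse to Michael's selection theorem which requires only selections for the Hausdorff distance. Namely, a normed space is complete as soon as one can pick a point from each nonempty, closed, totally bounded, convex set, continuously in the set. If the functions are required to be real-valued and $\varepsilon>0$, the exact condition becomes barrelledness. When it fails, a continuous choice is already impossible along one Lipschitz path of functions.

## 2. Notation and preliminary results

This section contains the notation and two existence results. Both are obtained by familiar methods; the substance of the paper lies in the converses proved in Sections 3 and 4.

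Throughout, $X$ is a real normed space with closed unit ball $B$, dual $X^*$, and completion $\widehat X$. Products carry the box norm. The set of proper, lower semicontinuous, convex functions on $X$ is denoted $\Gamma(X)$, and $f^*$ is the conjugate of $f$. Following [12], for $f\in\Gamma(X)$ and $\varepsilon\ge0$ we put

$$d_f(x,x^*)=f(x)+f^*(x^*)-\langle x^*,x\rangle,\qquad \partial_\varepsilon f=\{(x,x^*);\ d_f(x,x^*)\le\varepsilon\},$$

$$\Delta_\varepsilon(f)=\{(x,f(x),x^*);\ (x,x^*)\in\partial_\varepsilon f\},$$

$$\Delta_\sharp(f)=\{(x,f(x),x^*,d_f(x,x^*));\ x\in\operatorname{dom}f,\ x^*\in\operatorname{dom}f^*\}.$$

For subsets of a normed space, let $e(C,D)=\sup_{c\in C}\operatorname{dist}(c,D)$ and $\operatorname{haus}(C,D)=\max\{e(C,D),e(D,C)\}$. Restricting the suprema to points of norm at most $\rho$ gives $e_\rho$ and $\operatorname{haus}_\rho$. The set $\Gamma(X)$ always carries the *Attouch-Wets topology*. This is the metrizable topology in which $f_n\to f$ means that $\operatorname{haus}_\rho(\operatorname{epi}f_n,\operatorname{epi}f)\to0$ for all $\rho>0$ (see [2]).

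Conjugacy is continuous for this topology [1]. Hence, if $f_n\to f$ and $(x,x^*)\in\operatorname{dom}f\times\operatorname{dom}f^*$, there are $x_n\to x$ and $x_n^*\to x^*$ with

$$\limsup f_n(x_n)\le f(x),\qquad \limsup f_n^*(x_n^*)\le f^*(x^*).\tag{1}$$

Together with Fenchel's inequality, this shows that

$$(f,x)\mapsto f(x)\quad\text{and}\quad(f,x^*)\mapsto f^*(x^*)\quad\text{are lower semicontinuous.}\tag{2}$$

A *selection* of a multifunction $\Phi$ is a map $s$ with $s(t)\in\Phi(t)$ for all $t$. We use two results of Michael [9, Lemma 4.1 and Theorem 3.2″]. Let $\Phi$ be lower semicontinuous on a metrizable space, with nonempty convex values in a normed space $Y$. Then for each $\eta>0$ there is a continuous map $w$ with $\operatorname{dist}(w(t),\Phi(t))<\eta$ for all $t$. If $Y$ is complete, then $t\mapsto\operatorname{cl}\Phi(t)$ has a continuous selection.

The next proof combines Michael's iteration with a quadratic perturbation of the kind used in [11]. For related selection results see [7] and [8].

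**Proposition 2.1.** *If $X$ is a Banach space, then $\Delta_0$ has a continuous selection on $\Gamma(X)$.*

**Proof.** For $z=(x,x^*)$ and $w=(y,y^*)$ let

$$\Psi_{f,z}(w)=d_f(y,y^*)+\langle y^*-x^*,y-x\rangle+\tfrac12\|y-x\|^2+\tfrac12\|y^*-x^*\|^2 .$$

With $g(u)=f(x+u)-\langle x^*,u\rangle$ and $(a,a^*)=w-z$, this equals $g(a)+\frac12\|a\|^2+g^*(a^*)+\frac12\|a^*\|^2$. So $\Psi_{f,z}$ is convex, and its infimum is $0$ by Fenchel's duality theorem.

Suppose that $\Psi_{f,z}(w)<\eta^2$, where $\eta>0$. We claim that

$$\operatorname{dist}(w,\partial_0f)\le\eta,\qquad \|w-z\|\le5\operatorname{dist}(z,\partial_0f)+2\eta.\tag{3}$$

Since $d_f(w)<\eta^2$, the first inequality is the Brøndsted-Rockafellar theorem [3]. For the second, let $(b,b^*)\in\partial_0g=\partial_0f-z$ have norm $r$. Then

$$g(a)+g^*(a^*)\ge\langle b^*,a\rangle+\langle a^*,b\rangle-\langle b^*,b\rangle\ge-2r\|w-z\|-r^2.$$

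Hence $(\|w-z\|-2r)^2<6r^2+2\eta^2$, which proves (3).

Put $z_0(f)=0$. Given a continuous map $z_{n-1}:\Gamma(X)\to X\times X^*$, the multifunction

$$\Phi_n(f)=\{w;\ \Psi_{f,z_{n-1}(f)}(w)<4^{-n}\}$$

has nonempty convex values and is lower semicontinuous by (1). Choose a continuous $z_n$ with $\operatorname{dist}(z_n(f),\Phi_n(f))<2^{-n}$. By (3), for $n\ge1$,

$$\operatorname{dist}(z_n(f),\partial_0f)\le2^{1-n},\qquad\|z_{n+1}(f)-z_n(f)\|\le12\cdot2^{-n}.$$

Thus $z_n$ converges uniformly to a continuous map $f\mapsto(x(f),x^*(f))\in\partial_0f$. By (2), both $f(x(f))$ and $f^*(x^*(f))$ are lower semicontinuous in $f$. Their sum $\langle x^*(f),x(f)\rangle$ is continuous, so each is continuous. □

When epigraphs have interior points, completeness is not needed (compare [4]).

**Proposition 2.2.** *For any normed space $X$ and any $\varepsilon>0$, the multifunction $\Delta_\varepsilon$ has a continuous selection on the set $\Gamma_c(X)$ of those $f\in\Gamma(X)$ which are finite and continuous at some point.*

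**Proof.** For $f\in\Gamma_c(X)$, the interior of $\operatorname{epi}f$ consists of the points $(x,t)$ with $x\in\operatorname{int}\operatorname{dom}f$ and $t>f(x)$. Let $U$ be the unit ball of $X\times\mathbb R$, and suppose that $w+2\delta U\subseteq\operatorname{epi}f$ with $\delta>0$. For $g$ near $f$ we have $w+2\delta U\subseteq\operatorname{epi}g+\delta U$, and the separation theorem gives $w+\delta U\subseteq\operatorname{epi}g$.

Two facts follow. The sets $\{f;\ u\in\operatorname{int}\operatorname{dom}f\}$, $u\in X$, form an open cover of $\Gamma_c(X)$. Also, in view of (2), $(f,x)\mapsto f(x)$ is continuous wherever $f\in\Gamma_c(X)$ and $x\in\operatorname{int}\operatorname{dom}f$.

A partition of unity now gives a continuous map $f\mapsto x(f)\in\operatorname{int}\operatorname{dom}f$, and $f(x(f))$ is continuous. The sets $\{x^*;\ d_f(x(f),x^*)<\varepsilon\}$ are nonempty, convex, and lower semicontinuous in $f$ by (1). Since $X^*$ is complete, their closures have a continuous selection. □

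We add a side observation, not used later, on the continuity of $\Delta_\varepsilon$ itself. By [12, Theorem 4.3], $f_n\to f$ implies $\limsup e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\le\varepsilon$ for large $\rho$. It is asked there whether the bound can be replaced by $0$. In infinite dimensions it cannot.

**Example 2.3.** Let $\dim X=\infty$. Mazur's construction of basic sequences, which does not use completeness, gives a biorthogonal system $(e_n,e_n^*)_{n\ge2}$ with $\|e_n\|=1$ and $\|e_n^*\|\le L$. Let

$$f(x)=\sup_{m\ge2}\,(m\langle e_m^*,x\rangle-m+1)^+,$$

and let $f_n$ equal $f$ where $\langle e_n^*,x\rangle\le1-1/n$ and $+\infty$ elsewhere. Subtracting a multiple of $e_n$ shows that $\operatorname{haus}_\rho(\operatorname{epi}f_n,\operatorname{epi}f)\le\rho/n$.

Let $0<\varepsilon\le1/(2L)$ and $x_n=(1-(1-\varepsilon)/n)e_n$. Then $(x_n,\varepsilon,0)\in\Delta_\varepsilon(f)$, while $f_n(y)=0$ for every $y\in\operatorname{dom}f_n$ with $\|y-x_n\|\le\varepsilon$. Hence $e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\ge\varepsilon$ for all $n$ and all $\rho\ge1$.

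## 3. Completeness and selections of ε-subdifferentials

For lower semicontinuous multifunctions, the importance of completeness is well known. A first counterexample is due to Michael [9, Example 6.2]. Building on a construction of Filippov, Michael and Namioka showed that the selection theorem holds in a convex $G_\delta$ subset of a Banach space exactly when its compact subsets have compact relatively closed convex hulls. By a result of Kadets, a normed space has this last property only if it is complete. See [10, Section 2] for these results.

The counterexamples of Michael and Filippov control a selection by letting the values jump on a dense set, which a Hausdorff continuous family cannot do. We shall instead deform two families of polytopes in turn. Each deformation moves the selected point but fixes a nearly dense part of the polytope, so the limit sets are still subsets of $X$. Brouwer's theorem then steers the sum of the two selected points to a prescribed element of $\widehat X$, modulo $X$. Dividing the target between two families is suggested by the representation of a real number as a sum of two Liouville numbers [6].

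Let $\mathcal K(X)$ be the set of nonempty, closed, totally bounded, convex subsets of $X$, with the metric $\operatorname{haus}$. Through Proposition 3.5 we assume that $\dim X=\infty$, that $\mathcal U\subseteq\mathcal K(X)$ is nonempty and open, and that

$$s:\mathcal U\to X\ \text{ is continuous, with }\ s(C)\in C\ \text{ for all }C\in\mathcal U.$$

Polytopes are dense in $\mathcal K(X)$, so we can fix a polytope $P\in\mathcal U$. After multiplying the norm by a constant, we may assume that $\mathcal U$ contains every $C\in\mathcal K(X)$ with $\operatorname{haus}(C,P)\le2$.

**Lemma 3.1.** *Let $A$ be a compact metric space, $F\subseteq X$ a finite dimensional subspace, and $a\mapsto C_a\in\mathcal U$ a continuous family of subsets of $F$. Let $h:A\times F\to\mathbb R$ be continuous, with $h(a,s(C_a))>0$ for all $a$. Then there is $r>0$ such that $h(a,x)>0$ whenever $x\in C_a$ and some $C\in\mathcal U$ satisfies*

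$$\operatorname{haus}(C,C_a)\le r,\qquad\|s(C)-x\|\le r.$$

**Proof.** Otherwise there are $a_n,x_n,C_n$ satisfying these conditions with $r=1/n$, and with $h(a_n,x_n)\le0$. We may assume that $a_n\to a$. Then $C_n\to C_a$, so $x_n\to s(C_a)$ and $h(a,s(C_a))\le0$, a contradiction. □

Note that $C$ need not lie in $F$. This will let us fix the size of a deformation before knowing its direction.

Let $C,D\subseteq X$ be finite dimensional compact convex sets, and let $\theta:C\to[0,1]$ be affine. We put

$$C[\theta,D]=\{x+\theta(x)d;\ x\in C,\ d\in D\}.$$

This set is compact and convex, and its Hausdorff distance from $C$ is at most $\max_{d\in D}\|d\|$. We write $k\preceq j$ when $1\le k\le j$ and $j-k$ is even.

**Definition 3.2.** A *scheme* consists, for each $j\ge1$, of finitely many vectors $d_{j,i}\in X$, a vector $y_j\in X$, a number $r_j>0$, and functions $\varphi_{j,i}$, subject to the conditions below. We use the notation

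$$D_j=\operatorname{conv}\{d_{j,i}\}_i,\qquad V_j=r_jB\cap\operatorname{span}(\{y_j\}\cup D_{j+1}),\qquad A_j=\prod_{k\preceq j}V_k,$$

where $A_{-1}$ and $A_0$ are one-point spaces.

(a) All the vectors $d_{j,i}$ and $y_j$ together are linearly independent modulo $\operatorname{span}P$.

(b) $\|d_{j,i}\|\le2^{-j}$ and $r_j\le2^{-j}$.

(c) $(\varphi_{j,i})_i$ is a continuous partition of unity on $A_{j-2}$, and at each point at least one of its members vanishes.

Given a scheme and a point $x$ in the linear span of $P$ and the vectors in (a), let $\lambda_{j,i}(x)$ be the coefficient of $d_{j,i}$ in $x$. For $v=(v_j)$ in the compact metrizable space $V=\prod_{j\ge1}V_j$, put $P_{-1}=P_0=P$ and $\theta_{-1}=\theta_0\equiv1$, and define

$$S_j=P_{j-2}[\theta_{j-2},D_j],\qquad\theta_j=\sum_i\varphi_{j,i}\lambda_{j,i},\qquad P_j=S_j[\theta_j,\{v_j\}].\tag{4}$$

We usually suppress $v$ from the notation. The objects $S_j$ and $\theta_j$ depend only on the coordinates of $v$ in $A_{j-2}$, and $P_j$ only on those in $A_j$. For fixed $j$ everything takes place in one finite dimensional subspace, and the dependence on $v$ is continuous.

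By (a), for $k\ge1$ the functionals $\lambda_{k,i}$ and $\theta_k$ vanish on $D_l$ when $l\ne k$, and on $V_l$ when $l-k$ is even. It follows by induction that every $x\in P_j$ has the form

$$x=p+\sum_{k\preceq j}\Big(\sum_i\lambda_{k,i}(x)\,d_{k,i}+\theta_k(x)\,v_k\Big),\tag{5}$$

where

$$p\in P,\qquad\lambda_{k,i}(x)\ge0,\qquad0\le\theta_k(x)\le\sum_i\lambda_{k,i}(x)=\theta_{k-2}(x)\le1.\tag{6}$$

The same holds on $S_j$ with the term $\theta_j(x)v_j$ omitted. In particular (4) makes sense. By (b), all these sets are within distance $4/3$ of $P$, so they belong to $\mathcal U$.

**Lemma 3.3.** *For every scheme there are continuous maps $C',C'':V\to\mathcal U$ such that $P_j\to C'$ along odd $j$ and $P_j\to C''$ along even $j$, uniformly on $V$.*

**Proof.** Fix $v$ and let $Q_j=\{x\in P_j;\ \theta_j(x)=0\}$ for $j\ge1$. These sets are convex. A point of $Q_j$ is moved by neither of the two operations leading to $P_{j+2}$, and $\theta_{j+2}$ vanishes there. So $Q_j\subseteq Q_{j+2}$.

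By (c), there is an $i$ such that $\varphi_{j+2,i}$ vanishes at the given parameter. For every $x\in P_j$, the point $x+\theta_j(x)d_{j+2,i}$ lies in $S_{j+2}$ and is a zero of $\theta_{j+2}$. It therefore lies in $Q_{j+2}$. Thus

$$e(P_j,Q_{j+2})\le2^{-j-2}.\tag{7}$$

Let $C'(v)$ be the closure *in $X$* of the union of the $Q_l$ with $l$ odd. Let $j$ and $l$ be odd. If $l\le j$, then $Q_l\subseteq P_j$. If $l>j$, then $Q_l\subseteq P_l$, and $\operatorname{haus}(P_l,P_j)\le2^{-j}$ by (b). Together with (7), this gives $\operatorname{haus}(P_j,C'(v))\le2^{-j}$.

Hence $C'(v)$ belongs to $\mathcal K(X)$ and is within distance $4/3$ of $P$. The map $C'$ is continuous, being a uniform limit of continuous maps. The even case is identical. □

**Lemma 3.4.** *For every $z\in\widehat X$ there are a scheme, a vector $y_0\in X$, and numbers $c_j\in(0,1)$ such that:*

(i) *$\theta_k(s(P_j))>c_k$ everywhere on $A_j$, whenever $k\preceq j$;*

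(ii) *$\|y_j\|\le c_jr_j/2$ and $\|d_{j+1,i}\|\le c_jr_j/2$ for $j\ge1$;*

(iii) *$z=\sum_{j\ge0}y_j$.*

**Proof.** At step $j\ge1$ we choose, in this order, the $d_{j,i}$, the $\varphi_{j,i}$, $c_j$, $r_j$, and $y_{j-1}$. At the start of the step, $A_{j-2}$ and $P_{j-2}$ are already defined and satisfy (i), which is vacuous for $j\le2$.

*The vectors $d_{j,i}$.* Apply Lemma 3.1 to the family $P_{j-2}$ and to $h=\min_{k\preceq j-2}(\theta_k-c_k)$, taking $h=1$ if $j\le2$. This gives a number $r$. Let $m$ be the dimension of the compact convex set $A_{j-2}$. Choose $m+2$ vectors $d_{j,i}$, preserving (a), of norm at most $\min\{r,2^{-j}\}$. If $j\ge2$, require also that their norms be at most $c_{j-1}r_{j-1}/2$.

Now $S_j$ is defined, and $s(S_j)=x+\theta_{j-2}(x)d$ for some $x\in P_{j-2}$ and $d\in D_j$. By the choice of $r$,

$$\theta_k(s(S_j))=\theta_k(x)>c_k\qquad(k\preceq j-2).\tag{8}$$

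*The functions $\varphi_{j,i}$.* By (6) and (8), we have $\sum_i\lambda_{j,i}(s(S_j))=\theta_{j-2}(s(S_j))>0$; for $j\le2$ this sum is $1$. So the $m+2$ open sets

$$U_i=\{a\in A_{j-2};\ \lambda_{j,i}(s(S_j(a)))>0\}$$

cover $A_{j-2}$. This space has covering dimension at most $m$. Hence there are open sets $W_i\subseteq U_i$ which still cover it and satisfy $\bigcap_iW_i=\emptyset$ (see [5]). Let $(\varphi_{j,i})_i$ be a partition of unity with $\varphi_{j,i}=0$ outside $W_i$. Then (c) holds, and $\theta_j(s(S_j))>0$ everywhere on $A_{j-2}$.

*The numbers $c_j$ and $r_j$.* By compactness, choose $c_j\in(0,1)$ with $\theta_j(s(S_j))>c_j$ everywhere. In view of (8), Lemma 3.1 applies to the family $S_j$ and to $h=\min_{k\preceq j}(\theta_k-c_k)$. Let $r_j\le2^{-j}$ be a number provided by it.

*The vector $y_{j-1}$.* Choose $y_{j-1}\in X$ with

$$\|z-y_0-\dots-y_{j-1}\|<\tfrac14\min_{1\le k\le j}c_kr_k.\tag{9}$$

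For $j=1$ this ends the step. For $j\ge2$ we also require (a). This is possible because (9) defines a nonempty open subset of the infinite dimensional space $X$. Comparing (9) with its predecessor gives $\|y_{j-1}\|<c_{j-1}r_{j-1}/2$.

At this point $V_{j-1}$, $A_{j-1}$ and $P_{j-1}$ are defined. We have $s(P_{j-1})=x+\theta_{j-1}(x)v_{j-1}$ with $x\in S_{j-1}$ and $\|v_{j-1}\|\le r_{j-1}$. The choice of $r_{j-1}$ at the preceding step gives

$$\theta_k(s(P_{j-1}))=\theta_k(x)>c_k\qquad(k\preceq j-1).$$

This is (i) for $j-1$, as required for the next step. Finally, (iii) follows from (9). □

The use of two families avoids a circularity in this proof. The number of vertices of $D_j$ must exceed the number of parameters on which $S_j$ depends, while compensating for these vertices takes that many new parameters. The new parameters, those in $V_{j-1}$, act only on the other family.

**Proposition 3.5.** *Under the standing assumptions, $X$ is complete.*

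**Proof.** Let $z\in\widehat X$ and take a scheme as in Lemma 3.4. Fix an even $n\ge2$ and let $v\in V_1\times\dots\times V_n$. For $1\le k\le n$ put $x_k=s(P_n)$ if $k$ is even and $x_k=s(P_{n-1})$ if $k$ is odd, and let

$$t_k=\theta_k(x_k),\qquad\delta_k=\sum_i\lambda_{k,i}(x_k)\,d_{k,i},\qquad\delta_{n+1}=0.$$

These are continuous functions of $v$. By (6) and Lemma 3.4, we have $t_k>c_k$, $\|\delta_{k+1}\|\le c_kr_k/2$, and $\delta_1\in D_1$. Let $K=P+P+D_1$, a compact subset of $X$. Adding the two expansions (5), we get

$$s(P_{n-1})+s(P_n)\in K+\sum_{k=1}^n(t_kv_k+\delta_{k+1}).\tag{10}$$

The vector $(y_k-\delta_{k+1})/t_k$ lies in $\operatorname{span}(\{y_k\}\cup D_{k+1})$ and has norm at most $r_k$. Therefore

$$v\mapsto\Big(\frac{y_k-\delta_{k+1}}{t_k}\Big)_{k=1}^n$$

is a continuous self-map of $V_1\times\dots\times V_n$. By Brouwer's theorem it has a fixed point, which we extend by zeros to a point $v^n\in V$. At this point (10) reads

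$$s(P_{n-1}(v^n))+s(P_n(v^n))-(y_1+\dots+y_n)\in K.$$

Pass to a subsequence along which $v^n\to v\in V$. By Lemma 3.3, the continuity of $s$, and the compactness of $K$,

$$s(C'(v))+s(C''(v))-(z-y_0)\in K.$$

Since $K\subseteq X$ and every term other than $z$ belongs to $X$, we conclude that $z\in X$. □

This leads to the main theorem.

**Theorem 3.6.** *For a normed space $X$, the following conditions are equivalent:*

(1) *$X$ is a Banach space;*

(2) *for every $\varepsilon\ge0$, $\Delta_\varepsilon$ has a continuous selection on $\Gamma(X)$;*

(3) *for some $\varepsilon\ge0$, $f\mapsto\partial_\varepsilon f$ has a continuous selection on $\Gamma(X)$;*

(4) *$\Delta_\sharp$ has a continuous selection on $\Gamma(X)$;*

(5) *there is a continuous map $s:\mathcal K(X)\to X$ with $s(C)\in C$ for all $C$;*

(6) *such a map exists on some nonempty open subset of $\mathcal K(X)$.*

**Proof.** Since $\Delta_0(f)\subseteq\Delta_\varepsilon(f)$, Proposition 2.1 shows that (1) implies (2). A continuous selection of $\Delta_0$ gives both (3) and (4).

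Each of (3) and (4) provides a continuous selection of $f\mapsto\operatorname{dom}f$. The map taking $C\in\mathcal K(X)$ to its indicator function is continuous, so composition gives (5). Clearly (5) implies (6).

Finally, (6) implies (1) by Proposition 3.5, finite dimensional spaces being complete. □

**Remark 3.7.** The slice topology is weaker than the Attouch-Wets topology [2]. So, if $X$ is incomplete, none of the multifunctions $\Delta_\varepsilon$ and $\Delta_\sharp$ used in [12, Theorem 3.7] to generate the slice topology has a slice continuous selection on $\Gamma(X)$.

## 4. Barrelledness and ε-subdifferentials of real-valued functions

The obstruction in Section 3 comes from functions with small domains. We now remove it by restricting attention to the set $\Gamma_r(X)$ of real-valued members of $\Gamma(X)$. The nested interval argument below is of the same kind as in [9, Example 6.2]. The additional work is to make the family Lipschitz and the functions finite.

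Recall that $X$ is *barrelled* if every closed, absorbing, symmetric, convex set is a neighbourhood of $0$. Equivalently, every pointwise bounded subset of $X^*$ is norm bounded. A dense hyperplane of a Banach space is barrelled but incomplete, while $C[0,1]$ with the $L^2$ norm is not barrelled.

**Lemma 4.1.** *If $X$ is not barrelled and $\alpha_n>0$ for $n\ge1$, there is a biorthogonal system $(e_n,e_n^*)$ in $X\times X^*$ such that $\|e_n\|\le\alpha_n$ and $\langle e_n^*,x\rangle\to0$ for every $x\in X$.*

**Proof.** Take a pointwise bounded sequence of nonzero functionals $x_m^*$ with $\|x_m^*\|\to\infty$. Dividing by $\|x_m^*\|^{1/2}$, we may assume that it tends to $0$ pointwise.

Suppose that $e_k,e_k^*$ have been chosen for $k<n$, and consider the projection $\pi x=x-\sum_{k<n}\langle e_k^*,x\rangle e_k$. Then $\|x_m^*\circ\pi-x_m^*\|\to0$. So, for some $m\ge n$, the functional $e_n^*=x_m^*\circ\pi$ satisfies $\|e_n^*-x_m^*\|\le1/n$ and $\|e_n^*\|>\|\pi\|/\alpha_n$. Choose $u$ with $\langle e_n^*,u\rangle=1$ and $\|u\|\le\alpha_n/\|\pi\|$, and put $e_n=\pi u$. The resulting system has the stated properties. □

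**Proposition 4.2.** *If $X$ is not barrelled, there are nonnegative functions $f_t\in\Gamma_r(X)$, $t\in[0,1]$, such that:*

(a) *each $f_t$ vanishes at some point of $B$;*

(b) *$\operatorname{haus}(\operatorname{epi}f_t,\operatorname{epi}f_{t'})\le|t-t'|$;*

(c) *$\sup_tf_t(x(t))=+\infty$ for every continuous map $x:[0,1]\to X$.*

**Proof.** *A tree of intervals.* For an open interval $I$, let $m_I$ be its midpoint, $|I|$ its length, and $I^-,I^+$ its open halves. Start with an infinite sequence of disjoint open intervals in $[0,1]$, called roots. Whenever $I$ has been chosen, choose in each half of $I$ a sequence of disjoint open intervals shrinking to $m_I$, with closures contained in that half. Call them the children of that half.

Let $\mathcal I$ be the countable set of all intervals so obtained, and $N$ the set of their halves. If $I$ is not a root, let $n(I)\in N$ be the half of which it is a child. Put $b_I(t)=2|I|^{-2}\operatorname{dist}(t,\mathbb R\setminus I)$, so that $b_I(m_I)=1/|I|$.

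Let $L_t$ be the convex set of all $\xi\in[0,\infty)^N$ satisfying

$$\xi_{I^-}+\xi_{I^+}=b_I(t)\,\xi_{n(I)}\qquad(I\in\mathcal I),\tag{11}$$

where $\xi_{n(I)}$ means $1$ if $I$ is a root. Its elements are the points $\xi(t,\mu)$, $\mu\in[0,1]^{\mathcal I}$, defined recursively by

$$\xi_{I^+}=\mu_I\,b_I(t)\,\xi_{n(I)},\qquad\xi_{I^-}=(1-\mu_I)\,b_I(t)\,\xi_{n(I)}.$$

Thus $L_t$ is compact in the product topology. Each coordinate $\xi_n(t,\mu)$ is a finite product. So there is $\beta_n>0$ which bounds it and is a Lipschitz constant for it in $t$, uniformly in $\mu$. Take a system $(e_n,e_n^*)_{n\in N}$ as in Lemma 4.1 with $\sum_n\beta_n\|e_n\|\le1$.

*Approximation.* We claim that, for $t,t'\in[0,1]$, $\xi\in L_t$ and $\delta>0$, there is a finitely supported $\xi'\in L_{t'}$ with

$$\sum_n|\xi_n-\xi'_n|\,\|e_n\|\le|t-t'|+\delta.\tag{12}$$

Write $\xi=\xi(t,\mu)$. The point $\xi(t',\mu)$ satisfies (12) with $\delta=0$. It is supported on the halves of the intervals containing $t'$, and these intervals form a chain $I_1\supset I_2\supset\cdots$. If the chain is finite or empty, we are done.

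Otherwise, replace $\mu_{I_k}$ by $0$ or $1$ so that the coordinate $n(I_{k+1})$ becomes zero. All coordinates belonging to $I_l$ with $l>k$ then vanish, and those with $l<k$ are unchanged. For large $k$, the convergence of $\sum\beta_n\|e_n\|$ gives (12).

*The functions.* Define

$$f_t(x)=\min_{\xi\in L_t}\ \sup_{n\in N}|\langle e_n^*,x\rangle-\xi_n|.$$

The supremum is jointly convex and lower semicontinuous in $(x,\xi)$, and $L_t$ is compact and convex. Hence the minimum is attained, and $f_t$ is convex and lower semicontinuous. Since $L_t$ contains a finitely supported $\xi$, the function $f_t$ is finite everywhere and vanishes at $\sum\xi_ne_n\in B$. This proves (a).

For (b), let $\xi\in L_t$ attain the minimum defining $f_t(x)$, and take $\xi'$ as in (12). Choose a finite set $N_0$ containing the support of $\xi'$, outside which $|\langle e_n^*,x\rangle|\le\delta$. Put

$$x'=x+\sum_{n\in N_0}(\xi'_n-\xi_n)e_n.$$

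Then $\|x'-x\|\le|t-t'|+\delta$ and $f_{t'}(x')\le\max\{f_t(x),\delta\}$. Since $\delta$ is arbitrary and the roles of $t$ and $t'$ are symmetric, (b) follows.

For (c), suppose that $x$ is continuous and $f_t(x(t))\le M$ for all $t$. Put $\eta_n(t)=\langle e_n^*,x(t)\rangle$. We construct intervals $I_k\in\mathcal I$ with $1/|I_k|>4M+2$ such that

$$\operatorname{cl}I_k\subseteq I_{k-1}\quad\text{and}\quad\eta_{n(I_k)}>M+1\ \text{ on }I_k\qquad(k\ge2).$$

Let $I_1$ be a sufficiently short root. Given $I_k$, let $t=m_{I_k}$ and choose $\xi\in L_t$ with $|\eta_n(t)-\xi_n|\le M$ for all $n$. Then $\xi_{n(I_k)}\ge1$. By (11), one half $n$ of $I_k$ has $\xi_n>2M+1$, and so $\eta_n(t)>M+1$. Since $\eta_n$ is continuous, any child of $n$ close enough to $t$ can serve as $I_{k+1}$.

At a common point $t$ of the intervals $I_k$, infinitely many of the numbers $\langle e_n^*,x(t)\rangle$ exceed $1$. This contradicts the choice of the functionals $e_n^*$. □

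The analogue of Theorem 3.6 for real-valued functions is as follows.

**Theorem 4.3.** *For a normed space $X$, the following conditions are equivalent:*

(1) *$X$ is barrelled;*

(2) *for every $\varepsilon>0$, $\Delta_\varepsilon$ has a continuous selection on $\Gamma_r(X)$;*

(3) *for some $\varepsilon>0$, $f\mapsto\partial_\varepsilon f$ has a continuous selection on $\Gamma_r(X)$;*

(4) *for every path $(f_t)_{t\in[0,1]}$ in $\Gamma_r(X)$ with $\operatorname{haus}(\operatorname{epi}f_t,\operatorname{epi}f_{t'})\le|t-t'|$, there is $\varepsilon>0$ such that $t\mapsto\partial_\varepsilon f_t$ has a continuous selection.*

**Proof.** Assume (1) and let $f\in\Gamma_r(X)$. The set $\{x;\ \max\{f(x),f(-x)\}\le f(0)+1\}$ is closed, absorbing, symmetric and convex. It is therefore a neighbourhood of $0$, and $f$ is continuous. Thus (2) follows from Proposition 2.2. Clearly (2) implies (3), and (3) implies (4).

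Suppose that (4) holds but $X$ is not barrelled. Take the path of Proposition 4.2, a continuous selection $(x(t),x^*(t))\in\partial_\varepsilon f_t$, and points $u_t\in B$ with $f_t(u_t)=0$. Then

$$f_t(x(t))\le\langle x^*(t),x(t)-u_t\rangle+\varepsilon\le\|x^*(t)\|\,(\|x(t)\|+1)+\varepsilon.$$

The right side is bounded on $[0,1]$, contrary to Proposition 4.2 (c). □

**Remark 4.4.** In the proof of Proposition 4.2, let $C_t$ be the closure in $X$ of the set of sums $\sum\xi_ne_n$ with $\xi\in L_t$ finitely supported. Since $\sum\beta_n\|e_n\|\le1$, we have $C_t\in\mathcal K(X)$, and (12) gives $\operatorname{haus}(C_t,C_{t'})\le|t-t'|$. Moreover $f_t=0$ on $C_t$. So every normed space which is not barrelled has a Lipschitz path in $\mathcal K(X)$ without a continuous selection.

The families built in Section 3 depend on the selection being refuted. That argument therefore does not produce a single compact family without a selection.

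**Question.** Does every incomplete barrelled normed space $X$ have a continuous path in $\mathcal K(X)$, or at least a compact subset of $\mathcal K(X)$, with no continuous selection?
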